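# Intrinsic Local Polynomial Regression for Large Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

The existing theory of intrinsic local polynomial regression under the trace metric fixes the matrix size $m$ and concerns some root of a nonconvex least squares problem. We let $m$ grow with the effective local sample size $N$ and study the global minimizer, for any fixed polynomial order. We assume a nondegenerate design, residuals with bounded second moment in operator norm, and a regression function and expected Hessian that vary little within the window. If $\log(2m)=o(N)$, the minimizer is unique with probability tending to one, and its stochastic error in operator norm is $O_p[\{\log(2m)/N\}^{1/2}]$. The resulting rate is minimax over a pointwise Hölder class. Linear functionals of unit trace norm have a linear expansion with remainder $O_p(N^{-1})$, free of $m$. This gives asymptotic normality about the population fit under moment conditions and a growth restriction, which an example shows cannot be removed. If the residuals satisfy a Poincaré inequality, nondegenerate functionals are asymptotically normal about a shifted deterministic centre throughout the range $\log(2m)=o(N)$.

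## 1. Introduction

Symmetric positive definite (SPD) responses come in very different sizes. A diffusion tensor is $3\times3$. A functional connectivity matrix has one row for each brain region, and the regions may outnumber the subjects whose covariate lies near a given value. A theory for such data has to track the matrix size.

Yuan et al. (2012) introduced intrinsic local polynomial regression (ILPR) for SPD responses. Their main result, Theorem 2, says that under the trace metric and for fixed $m$, the estimating equation has a consistent and asymptotically normal solution. Their Theorem 3 is the boundary version. The criterion is not convex, and neither theorem identifies this solution with the minimizer that defines the estimator.

Later work has mostly concerned general response spaces. Petersen and Müller (2019) developed local Fréchet regression. Schötz (2022) gave finite sample bounds for it and for local geodesic fits, with constants depending on metric entropy. Entropy conditions were avoided for barycentres by Brunel and Serres (2025), and for local constant regression by Schötz (2026) and Im and Kurisu (2026). These bounds use the geodesic distance. When all eigenvalues of the residual are of order one, their stochastic term has order $(m/N)^{1/2}$. Miyazaki and Im (2026) established normality and bias correction for local linear Fréchet regression on a fixed manifold. Lim and Pálfia (2019) proved a law of large numbers for the Karcher mean in operator norm. We know of no operator norm rate or growing dimension limit theorem for ILPR.

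We make three contributions, under the design, moment and continuity conditions (C1)–(C4) of Appendix A.

- We show that the global minimizer is unique with high probability and has stochastic error of order $\{\log(2m)/N\}^{1/2}$ in operator norm. The residuals need not be small or bounded. A lower bound shows that the logarithm is necessary.

- We expand linear functionals of the estimator with a remainder free of $m$, and deduce normality under a growth condition and standard moment conditions. For isotropic noise and smoothing error $O(N^{-1/2})$, this covers each matrix entry when $m=o(N)$. We also give a local constant example in which normality about the population fit holds exactly when $m=o(N)$.

- Under a Poincaré inequality, we prove normality of nondegenerate functionals whenever $\log(2m)=o(N)$, after a deterministic shift of the centre.

Section 2 defines the estimator, and Section 3 describes its Hessian and score. Section 4 contains the main results, Section 5 examines their sharpness, and Section 6 discusses limitations. Assumptions and proofs are in the appendices.

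## 2. Intrinsic Local Polynomial Regression for SPD Matrices

Write $\|A\|$ for the operator norm and $\|A\|_q$ for the Schatten $q$-norm, so that $\|A\|_2$ is the Frobenius norm. For SPD matrices put $g_q(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_q$. Then $g=g_2$ is the geodesic distance of the trace metric, and $g_\infty$ is the Thompson distance, which controls relative error in every direction. For $1\le q\le\infty$, $g_q$ is a metric invariant under congruences, and
$$\|\log S-\log S'\|_q\le g_q(S,S'),\tag{1}$$
with equality for commuting matrices (Bhatia, 2003).

We condition on scalar covariates $x_1,\dots,x_n$ and estimate the intrinsic conditional mean $D$ at $x_0$. The estimator is equivariant under congruences, so we normalize $D(x_0)=I$. With $Y(x)=\log D(x)$ and $Y_i=Y(x_i)$, the model is
$$S_i=e^{Y_i/2}e^{\varepsilon_i}e^{Y_i/2},\qquad E\varepsilon_i=0 .$$

Let $K\ge0$ be a bounded kernel, supported on $[-1,1]$ and bounded away from zero near the origin. Put $t_i=(x_i-x_0)/h$ and $w_i=K(t_i)/\sum_lK(t_l)$, and discard observations with $w_i=0$. For a fixed order $k\ge0$, define
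$$\phi_i=(1,t_i,\dots,t_i^k)^T,\qquad M=\sum_iw_i\phi_i\phi_i^T,\qquad N=1/\max_iw_i .$$

The parameter $\theta=(\theta_0,\dots,\theta_k)$ ranges over $\Theta=\mathrm{Sym}(m)^{k+1}$. We use $\langle\alpha,\theta\rangle=\sum_j\mathrm{tr}(\alpha_j\theta_j)$, $\|\theta\|_2^2=\langle\theta,\theta\rangle$, $\|\theta\|=\sum_j\|\theta_j\|$ and $\|\theta\|_1=\sum_j\|\theta_j\|_1$. Set
$$P_\theta(t)=\sum_{j=1}^k\theta_jt^j,\qquad \gamma_\theta(t)=e^{\theta_0/2}e^{P_\theta(t)}e^{\theta_0/2},\qquad Q(\theta)=\tfrac12\sum_iw_i\,g\{\gamma_\theta(t_i),S_i\}^2 .$$
Up to a change of square root and a scaling, $Q$ is the criterion of Yuan et al. (2012). If $\hat\theta$ minimizes $Q$, the ILPR estimator is $\hat D(x_0)=e^{\hat\theta_0}$, and $g_\infty\{\hat D(x_0),D(x_0)\}=\|\hat\theta_0\|$. We ask two questions.

(Q1) For which $m$ is the global minimizer unique and consistent?

(Q2) For which $m$ is it asymptotically normal, and about which centre?

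## 3. The Hessian and Score under the Trace Metric

For a linear map, $\|\cdot\|_{\infty\to\infty}$ and $\|\cdot\|_{2\to2}$ denote the norms induced by $\|\cdot\|$ and $\|\cdot\|_2$ on complex symmetric matrices or tuples of them.

Let $\varepsilon$ have eigenvalues $\lambda_1,\dots,\lambda_m$. Define $\mathcal H(\varepsilon)$ as the map which, in an eigenbasis of $\varepsilon$, multiplies the $(l,l')$ entry of a matrix by $x\coth x$, where $x=(\lambda_l-\lambda_{l'})/2$. The divided difference formula for the derivative of the logarithm gives
$$\frac{d}{dv}\log(e^{-vA/2}e^\varepsilon e^{-vA/2})\Big|_{v=0}=-\mathcal H(\varepsilon)A .\tag{2}$$
Hence $\mathcal H(\varepsilon)$ is the Hessian of $A\mapsto g(e^A,e^\varepsilon)^2/2$ at zero. Put $H_i=E\mathcal H(\varepsilon_i)$ and $H=\sum_iw_iH_i$.

**Lemma 1.**

(i) $\mathcal H(\varepsilon)\succeq I$ and $\|\mathcal H(\varepsilon)A-A\|_2\le\|\varepsilon A-A\varepsilon\|_2/2$.

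(ii) $\|H^{-1}\|_{\infty\to\infty}\le1$.

(iii) $\|\mathcal H(\varepsilon)-\mathcal H(\varepsilon')\|_{\infty\to\infty}\le(\|\varepsilon\|+\|\varepsilon'\|)\|\varepsilon-\varepsilon'\|/3$.

Part (ii) is an infinitesimal counterpart of the Thompson contraction property of the Karcher mean (Lawson and Lim, 2014).

Let $G=e^{\theta_0/2}e^{P_\theta(t)/2}$ and $\mathcal L_{\theta,t}\eta=G^{-1}\{\partial_\theta\gamma_\theta(t)[\eta]\}G^{-T}$. The negative gradient in $\theta$ of $g\{\gamma_\theta(t),e^{Y/2}e^\varepsilon e^{Y/2}\}^2/2$ is
$$\psi(\theta,Y,\varepsilon,t)=\mathcal L_{\theta,t}^*\log(We^\varepsilon W^T),\qquad W=G^{-1}e^{Y/2},\tag{3}$$
where $*$ denotes the adjoint for the trace pairing.

**Lemma 2.** For $|t|\le1$, $\psi$ extends holomorphically to complex symmetric $\theta,Y$ with $\|\theta\|,\|Y\|<1/12$. When $\|\theta\|,\|Y\|\le1/24$,
$$\|\psi\|+\|\partial_\theta\psi\|_{2\to2}+\|\partial_\varepsilon\psi\|_{2\to2}\le C(1+\|\varepsilon\|),$$
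where $C$ depends only on $k$. The same bound holds for the first two derivatives of these three objects in $(\theta,Y)$, along directions of unit operator norm. At $(\theta,Y)=(0,0)$, with $\phi=(1,t,\dots,t^k)^T$,
$$\partial_\theta\psi=-\phi\phi^T\otimes\mathcal H(\varepsilon),\qquad\partial_Y\psi=\phi\otimes\mathcal H(\varepsilon),\qquad\partial_\varepsilon\psi=\phi\otimes I .$$

Write $\psi_i(\theta)=\psi(\theta,Y_i,\varepsilon_i,t_i)$. We split the score as $-\nabla Q=F+\mu$, where
$$F=\sum_iw_iE\psi_i,\qquad \mu=\sum_iw_i(\psi_i-E\psi_i).$$

## 4. Asymptotic Properties

### 4.1. Uniqueness and rate of convergence

Conditions (C1)–(C4) involve the following quantities:

- a lower bound $\lambda_0$ on the eigenvalues of $M$;
- a bound $\sigma^2$ on $E\|\varepsilon_i\|^2$;
- a Taylor parameter $\theta^\circ$ with $\theta^\circ_0=0$ and $\|\theta^\circ\|\le a$, whose remainders $r_i=Y_i-P_{\theta^\circ}(t_i)$ have norm at most $b$;
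- a bound $\omega$ on the average variation of the $H_i$.

Put
$$\zeta=a+b+\omega,\qquad p=3+\lceil\log m\rceil,\qquad\delta=(p/N)^{1/2}.$$
For the zero $\theta^*$ of $F$ given below, let $J=-\partial F(\theta^*)$ and
$$\Psi_1=J^{-1}\mu(\theta^*),\qquad\Psi_2=J^{-1}\big\{\partial\mu(\theta^*)\Psi_1+\tfrac12\partial^2F(\theta^*)[\Psi_1,\Psi_1]\big\}.$$

**Theorem 1.** Assume (C1)–(C4). There are constants $c,C>0$, depending only on $(k,\lambda_0,\sigma)$, such that the following statements hold when $\zeta\le c$ and $1\le u\le c/\delta$.

(i) $F$ has a zero $\theta^*\in\Theta$ with $\|\theta^*-\theta^\circ\|\le Cb$ and
$$\Big\|\theta^*-\theta^\circ-\sum_iw_iM^{-1}\phi_i\otimes r_i\Big\|\le C\zeta b .$$

(ii) With probability at least $1-Cu^{-2}$, $Q$ has exactly one global minimizer $\hat\theta$ on $\Theta$, and
$$\|\hat\theta-\theta^*\|\le Cu\delta,\qquad\|\hat\theta-\theta^*-\Psi_1\|\le Cu^2\delta^2 .$$

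(iii) For each deterministic $\alpha\in\Theta$, with probability at least $1-Cu^{-2}$,
$$|\langle\alpha,\hat\theta-\theta^*-\Psi_1\rangle|\le\frac{Cu^2\|\alpha\|_1}{N},\qquad|\langle\alpha,\hat\theta-\theta^*-\Psi_1-\Psi_2\rangle|\le\frac{Cu^3\|\alpha\|_1}{N^{3/2}}.$$

Theorem 1 answers (Q1). The parameter has dimension of order $m^2$, but $m$ enters (ii) only through its logarithm and does not enter the bounds in (iii). Interior and boundary points are covered together.

### 4.2. Asymptotic normality

Now let $m$, $\alpha$, the design and the error laws depend on $n$, with $(k,\lambda_0,\sigma)$ fixed. Let $\kappa$ bound the covariance operators of the residuals, as in (C5), and define
$$\Xi=\sum_iw_iM^{-1}\phi_i\otimes H^{-1}\varepsilon_i,\qquad s_n^2=\mathrm{Var}\langle\alpha,\Xi\rangle .$$

**Theorem 2.** Assume (C1)–(C5), $\zeta\to0$ and $\log(2m)=o(N)$.

(i) We have
$$\langle\alpha,\hat\theta-\theta^*-\Xi\rangle=O_p\{\|\alpha\|_1(N^{-1}+bN^{-1/2})\}+o_p\{\|\alpha\|_2(\kappa/N)^{1/2}\}.$$

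(ii) Assume also the nondegeneracy condition (C6), the uniform integrability condition (C7), and
$$\|\alpha\|_1(N^{-1/2}+b)=o(\kappa^{1/2}\|\alpha\|_2).\tag{4}$$
Then $\langle\alpha,\hat\theta-\theta^*\rangle/s_n\to^LN(0,1)$.

(iii) Assume instead the Poincaré condition (C8). There is a deterministic $\bar\theta$, not depending on $\alpha$, with
$$\|\bar\theta-\theta^*\|=O(N^{-1}+bN^{-1/2})+o\{(\kappa/N)^{1/2}\},$$
such that $\langle\alpha,\hat\theta-\bar\theta\rangle/s_n\to^LN(0,1)$ for every sequence $\alpha$ satisfying (C6). Condition (4) is not needed.

Theorem 2 answers (Q2). Suppose that all eigenvalues of the residual covariance are of order $1/m$ and that $b=O(N^{-1/2})$. For an entry of $\log\hat D(x_0)$, condition (4) then reads $m=o(N)$. Part (iii) applies, for example, to Riemannian log normal noise $\varepsilon_i=m^{-1/2}\Gamma_i$, with $\Gamma_i$ standard Gaussian on $\mathrm{Sym}(m)$. There $\sigma$ is bounded, $\omega=0$ and $\kappa=1/m$.

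For fixed $m$, consider an independent random design whose density $f_X$ is continuous and positive at $x_0$. Suppose that the $\|\varepsilon_i\|^2$ are uniformly integrable, and that the conditional covariance and expected Hessian tend to $\Sigma$ and $H_0$ as $x\to x_0$. If $h\to0$, $nh\to\infty$ and $\zeta\to0$, part (i) and Lindeberg's theorem give
$$(nh)^{1/2}(\hat\theta-\theta^*)\to^LN\big\{0,\ f_X(x_0)^{-1}(\mathcal U^{-1}\mathcal V\mathcal U^{-1})\otimes(H_0^{-1}\Sigma H_0^{-1})\big\}.$$
Here $\mathcal U=\int\phi\phi^TK$ and $\mathcal V=\int\phi\phi^TK^2$, with truncated integrals at a boundary. Thus the normality found by Yuan et al. (2012) for some root holds for the global minimizer.

We centre at $\theta^*$ and do not reproduce the higher order bias terms of that paper. Its local constant formula (31) needs amendment. For $m=1$, $D(x)=e^x$ and a uniform design, $\log\hat D$ is a Nadaraya–Watson estimator without an $h^2$ bias, whereas that formula gives a nonzero one.

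## 5. Sharpness

Fix $0<\beta\le k+1$, $L>0$, $\sigma>0$ and $x_0\in[0,1]$. Let $\mathcal P$ be the class of laws of $(X,S)$ with $X$ uniform on $[0,1]$ which, after the normalization $D(x_0)=I$, satisfy
$$E(\|\varepsilon\|^2\mid X)\le\sigma^2,\qquad\Big\|Y(x)-\sum_{j=1}^kB_j(x-x_0)^j\Big\|\le L|x-x_0|^\beta,$$
$$\|H(x)-H(x_0)\|_{\infty\to\infty}\le L|x-x_0|^{\min(\beta,1)}.$$
Here the $B_j$ are some symmetric matrices of norm at most $L$, and $H(x)=E\{\mathcal H(\varepsilon)\mid X=x\}$.

**Theorem 3.** Let $h_n=(p/n)^{1/(2\beta+1)}$.

(i) If $\log(2m)=o(n)$, the ILPR estimator with $h=h_n$ satisfies $g_\infty\{\hat D(x_0),D(x_0)\}=O_p(h_n^\beta)$ uniformly over $\mathcal P$. Conversely, there is $c>0$, free of $m$ and $n$, such that every estimator $\tilde D$ satisfies
$$\sup_{\mathcal P}\Pr\big[g_\infty\{\tilde D,D(x_0)\}\ge c\min(1,h_n^\beta)\big]\ge c .$$

(ii) For $k=0$, equal weights and even $m$, there are bounded residuals and functionals $\alpha$ satisfying (C1)–(C7), with $\zeta=0$, for which (4) is equivalent to $m=o(N)$. If $\log(2m)=o(N)$, they satisfy
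$$\langle\alpha,\hat\theta-\theta^*\rangle/s_n=Z_n-c_*(m/N)^{1/2}\{1+o_p(1)\},$$
where $Z_n\to^LN(0,1)$ and $c_*>0$ is a constant.

By (i), uniformly consistent estimation over $\mathcal P$ is possible exactly when $\log(2m)=o(n)$, and ILPR then attains the best rate. In (ii) there is no smoothing bias, so the shift is caused by curvature alone. Pennec (2019) studied biases of order $1/N$ for Fréchet means on a fixed manifold. Here such a bias overtakes the standard error once $m$ is large compared with $N$.

## 6. Conclusion and Discussion

Under (C1)–(C4), ILPR with the trace metric remains uniquely defined and consistent for matrices far larger than the sample. Curvature can, however, displace its limit distribution well before consistency fails.

Several limitations remain. The results are pointwise in $x_0$, and the constants in the proofs grow quickly with $\sigma$. The example in Theorem 3(ii) has block diagonal noise, so it does not show that $m=o(N)$ is necessary for isotropic noise. We have not estimated $s_n$ or $\bar\theta-\theta^*$, which confidence intervals would require, and we report no numerical experiments.

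## Appendix A. Assumptions

(C1) $M\succeq\lambda_0I$, with $\lambda_0>0$.

(C2) The $\varepsilon_i$ are independent, with $E\varepsilon_i=0$ and $E\|\varepsilon_i\|^2\le\sigma^2$.

(C3) There is $\theta^\circ\in\Theta$ with $\theta_0^\circ=0$, $\|\theta^\circ\|\le a$ and $\max_i\|Y_i-P_{\theta^\circ}(t_i)\|\le b$.

(C4) $\sum_iw_i\|H_i-H\|_{\infty\to\infty}\le\omega$.

(C5) $\mathrm{Var}\{\mathrm{tr}(B\varepsilon_i)\}\le\kappa\|B\|_2^2$ for all $i$ and symmetric $B$, where $\kappa>0$ may depend on $n$.

(C6) $\alpha\ne0$ and $s_n^2\ge c_0\kappa\|\alpha\|_2^2/N$ for a fixed $c_0>0$.

(C7) The variables $\{\mathrm{tr}(B\varepsilon_i)\}^2/\kappa$ are uniformly integrable over $n$, $i$ and $\|B\|_2=1$.

(C8) $\kappa=O(1)$, each $\varepsilon_i$ has a Lebesgue density, and $\mathrm{Var}f(\varepsilon_i)\le\kappa E\|\nabla f(\varepsilon_i)\|_2^2$ for all locally Lipschitz $f$.

**Remark.** For the random design of Section 4.2, the law of large numbers gives (C1) and $N\asymp nh$ with probability tending to one. Condition (C4) corresponds to the continuity of the expected Hessian assumed by Yuan et al. (2012). By Lemma 1(iii), it holds with $\omega\to0$ if the residual law is continuous in $x$, uniformly in $m$, for the 2-Wasserstein distance based on $\|\cdot\|$. Condition (C6) holds for all $\alpha\neq0$ if the residual covariances are bounded below by a fixed multiple of $\kappa$ and the window contains $O(N)$ points.

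## Appendix B. Proofs

Unless stated otherwise, constants depend only on $(k,\lambda_0,\sigma)$.

### B.1. Proof of Lemma 1

Part (i) follows entrywise from $1\le x\coth x\le1+|x|$.

Put $\mathrm{ad}_\varepsilon A=\varepsilon A-A\varepsilon$. The partial fraction expansion of $x\coth x$ gives
$$\mathcal H(\varepsilon)=I+2\sum_{l\ge1}\{I-U_l(\varepsilon)\},\qquad U_l(\varepsilon)=\{I+\mathrm{ad}_\varepsilon^2/(2\pi l)^2\}^{-1}.$$
The map $U_l(\varepsilon)$ is the average of $A\mapsto e^{iy\varepsilon}Ae^{-iy\varepsilon}$ over a Laplace distribution for $y$. It is therefore a contraction in operator norm, and so is $\bar U_l=\sum_iw_iEU_l(\varepsilon_i)$. Hence
$$\Big\|A+2\sum_{l\le l_0}(A-\bar U_lA)\Big\|\ge(1+2l_0)\|A\|-2l_0\|A\|=\|A\|.$$
Letting $l_0\to\infty$ proves (ii), by dominated convergence.

The resolvent identity bounds $\|U_l(\varepsilon)-U_l(\varepsilon')\|_{\infty\to\infty}$ by $(\|\varepsilon\|+\|\varepsilon'\|)\|\varepsilon-\varepsilon'\|/(\pi l)^2$. Summing proves (iii). ∎

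### B.2. Proof of Lemma 2

Let $W$ be complex with $\|W-I\|\le1/10$. Put $r=\|\varepsilon\|$, $Z=We^\varepsilon W^T$, $B=(W^TW)^{-1}$ and $R_y=(e^\varepsilon+yI)^{-1}$ for $y>0$. Since $\|B-I\|<1/4$ and $\|yR_y\|\le1$, a Neumann series gives
$$(e^\varepsilon+yB)^{-1}=X_1R_y=R_yX_2,\qquad\|X_1\|,\|X_2\|\le4/3 .$$
Thus $(Z+yI)^{-1}=W^{-T}(e^\varepsilon+yB)^{-1}W^{-1}$ has norm at most $C/(e^{-r}+y)$. Define
$$\rho(W,\varepsilon)=\int_0^\infty\{(1+y)^{-1}I-(Z+yI)^{-1}\}\,dy .$$
This equals $\log Z$ for real $W$.

For $y\le e^r$, the factorization bounds the integrand, and the $2\to2$ norm of its $W$-derivative, by $C/(e^{-r}+y)$. For $y>e^r$, these are $(1+y)^{-1}(Z-I)(Z+yI)^{-1}$ and $(Z+yI)^{-1}(dZ)(Z+yI)^{-1}$, and the bound is $Ce^r/y^2$.

The $\varepsilon$-derivative of $(e^\varepsilon+yB)^{-1}$ is $X_1(dR_y)X_2$. In an eigenbasis of $\varepsilon$, $dR_y$ multiplies entries by divided differences of $x\mapsto(e^x+y)^{-1}$ on $[-r,r]$. These are at most $\min\{e^r,1/(4y),e^r/y^2\}$ in modulus.

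Integration shows that $\rho$ is holomorphic in $W$ and that
$$\|\rho\|+\|\partial_W\rho\|_{2\to2}+\|\partial_\varepsilon\rho\|_{2\to2}\le C(1+r).$$
Schwarz's lemma then gives
$$\|\rho(W,\varepsilon)-\varepsilon\|\le C(1+\|\varepsilon\|)\|W-I\|.\tag{5}$$

By Duhamel's formula, $\mathcal L_{\theta,t}$ and its adjoint are sums of integrals of two-sided multiplications by products of matrix exponentials. They are entire in $\theta$, with bounds on bounded sets that are free of $m$ in every Schatten norm. Also $\|(\partial_\theta\mathcal L^*[\eta])R\|_2\le C\|\eta\|_2\|R\|$. Substitution in (3) gives the stated bound on the larger domain, where $\|W-I\|\le1/10$. Cauchy's estimates give the bounds on the derivatives.

Finally, $\gamma_{-\theta}=\gamma_\theta^{-1}$, so $\log\gamma_\theta(t)$ is odd in $\theta$ and equals $\sum_{j\ge0}\theta_jt^j$ up to cubic terms. The values at the origin follow from (2) and (3). ∎

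### B.3. A bound for multilinear statistics

Bounds of the next type for scalar statistics are classical (Major, 2013); see Ritzwoller and Syrgkanis (2024) for related bounds explicit in the order. The use of uniform smoothness of Schatten norms follows Huang et al. (2020).

**Lemma 3.** Let $\xi_i$ be independent centred elements of a Banach space, with sum $\xi$ and $\sum_iE\|\xi_i\|^2\le v^2$. Let $T$ be a symmetric $j$-linear map of norm at most one into the $d\times d$ matrices with the operator norm. There is an absolute constant $C$ such that, for $\ell\ge\max(j,\log d)$ and $u\ge1$,
$$\Pr\{\|T(\xi,\dots,\xi)\|>(Cuv\ell^{1/2})^j\}\le u^{-2}(\ell^{-1}+2^{-j}).$$

*Proof.* **Bounded summands.** Suppose first that $\|\xi_i\|\le v\ell^{-1/2}$. Put $f=T(\xi,\dots,\xi)$, $q=2\ell/j\ge2$ and $z=j/(v\ell^{1/2})$. Then $z\|\xi_i\|\le1$, $z^2v^2\le j$, $qz^2v^2=2j$ and $d^{2/q}\le e^j$.

Ball et al. (1994) proved that
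$$\tfrac12(\|X+X'\|_q^2+\|X-X'\|_q^2)\le\|X\|_q^2+(q-1)\|X'\|_q^2 .$$
With Jensen's inequality, this gives $E\|X+X'\|_q^2\le E\|X\|_q^2+2qE\|X'\|_q^2$ whenever $E(X'\mid X)=0$. Let $E_i$ integrate out $\xi_i$. Applying the last inequality in each coordinate yields
$$E\|f\|_q^2\le\sum_{\mathcal I}(2q)^{|\mathcal I|}E\|f_{\mathcal I}\|_q^2,\qquad f_{\mathcal I}=\prod_{i\in\mathcal I}(1-E_i)\prod_{i\notin\mathcal I}E_i\,f .$$

Expand $f$ by the multinomial theorem. A term contributes to $f_{\mathcal I}$ only if each $i\in\mathcal I$ occurs in it and no $i\notin\mathcal I$ occurs exactly once. Bound each such term by its norm, insert $z^jz^{-j}$, and drop the constraint that the exponents sum to $j$. Since $e^x-1\le2x$ and $e^x-1-x\le x^2$ on $[0,1]$,
$$\|f_{\mathcal I}\|\le j!\,z^{-j}\prod_{i\in\mathcal I}2z(\|\xi_i\|+E\|\xi_i\|)\prod_{i\notin\mathcal I}(1+z^2E\|\xi_i\|^2).$$
Consequently,
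$$E\|f\|^2\le d^{2/q}(j!\,z^{-j})^2\exp(2z^2v^2+32qz^2v^2)\le e^{67j}(v\ell^{1/2})^{2j}.\tag{6}$$

**General summands.** Call $\xi_i$ large if $\|\xi_i\|>v\ell^{-1/2}$. Condition on the set of large summands and on their values. Write $\xi=\nu+\xi'$, where $\nu$ is the conditional mean. The summands of $\xi'$ are conditionally independent and centred. They satisfy the hypotheses of (6) with $2v$ in place of $v$, because conditioning on a small norm reduces the second moment.

Let $V_i$ be the norm of the conditional mean of $\xi_i$. These variables are independent, and $\|\nu\|\le\sum_iV_i$. Since $E\xi_i=0$,
$$EV_i\le2E(\|\xi_i\|1_{\rm large})\le2\ell^{1/2}E\|\xi_i\|^2/v,\qquad EV_i^2\le E\|\xi_i\|^2 .$$
Chebyshev's inequality gives $\|\nu\|\le3uv\ell^{1/2}$ outside an event of probability at most $u^{-2}\ell^{-1}$.

When this bound holds, expand $f$ binomially in $\nu$ and $\xi'$. The term without $\xi'$ has norm at most $(3uv\ell^{1/2})^j$. By (6), the sum of the other terms has conditional $L^2$ norm at most $u^{j-1}(C'v\ell^{1/2})^j$. A second use of Chebyshev's inequality completes the proof. ∎

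### B.4. A criterion for global optimality

**Lemma 4.** Assume (C1). There are $c'>0$ and an integer $n_0$, depending only on $(k,\lambda_0,\sigma)$, with the following property. Partition $[-1,1]$ into $n_0$ equal cells. Let $\hat\theta$ be a stationary point of $Q$, with residuals $\hat\varepsilon_i=\log(G^{-1}S_iG^{-T})$, where $G$ is evaluated at $(\hat\theta,t_i)$. If
$$\|\hat\theta\|\le c',\qquad\sum_iw_i\|\hat\varepsilon_i\|\le\sigma+2,\qquad\sum_{\rm cells}\Big\|\sum_{t_i\in{\rm cell}}w_i\hat\varepsilon_i\Big\|\le c',$$
then $\hat\theta$ is the unique global minimizer of $Q$.

*Proof.* By polar decomposition, a congruence acts on the curves $\gamma_\theta$ through a diffeomorphism of $\Theta$. Applying the congruence by $e^{-\hat\theta_0/2}$, we may assume $\hat\theta_0=0$. This leaves $\hat\theta_1,\dots,\hat\theta_k$ and the residuals unchanged.

Take any $\eta\ne0$. Put $\varrho=\|\eta\|_2$, $A=\eta_0$, $U=P_{\hat\theta}(t)$ and $B=P_\eta(t)$, with $\|U\|\le c'\le1$. Define
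$$V(t)=\Phi(U,A,B)=\log(e^{-U/2}e^{A/2}e^{U+B}e^{A/2}e^{-U/2}).$$
By (1), $g\{\gamma_{\hat\theta+\eta}(t_i),S_i\}\ge\|V(t_i)-\hat\varepsilon_i\|_2$. Let $\Omega(U,A,B)$ be $\Phi$ minus its linearization in $(A,B)$ at $(0,0)$. That linearization is $\mathcal L_{\hat\theta,t}\eta$, so stationarity gives
$$Q(\hat\theta+\eta)-Q(\hat\theta)\ge\tfrac12\sum_iw_i\|V(t_i)\|_2^2-\sum_iw_i\,\mathrm{tr}\{\hat\varepsilon_i\Omega(t_i)\}.\tag{7}$$

**Step 1: the quadratic term.** Let $Z_v=\log(e^{-vA/2}e^Ue^{-vA/2})$. By (1), $\|Z_v+vA\|\le\|U\|$. By (2) and Lemma 1(i),
$$\|dZ_v/dv+A\|_2\le\tfrac12\|(Z_v+vA)A-A(Z_v+vA)\|_2\le\|U\|\|A\|_2 .$$
Integrating and using (1) again,
$$\|V\|_2=g(e^{U+B},e^{Z_1})\ge\|U+B-Z_1\|_2\ge\|A+B\|_2-c'\|A\|_2 .$$
By (C1), the first term on the right of (7) is at least $\lambda_0\varrho^2/8$ if $c'\le\lambda_0^{1/2}/2$.

**Step 2: clipping large eigenvalues.** Let $\pi_\Lambda$ clip eigenvalues to $[-\Lambda,\Lambda]$. This is the Frobenius projection onto an operator norm ball. For $\Lambda\ge2$, put
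$$B'=\pi_\Lambda(U+B)-U,\qquad A'=\pi_{\Lambda e^\Lambda}(A).$$
Since $\|U\|\le1$, the eigenvalues of $U+B$ satisfy
$$\sum_l(|\lambda_l|-1)_+^2\le\|B\|_2^2 .\tag{8}$$
Hence $\|B-B'\|_1\le\|B\|_2^2/\Lambda$. Similarly $\|A-A'\|_1\le\|A\|_2^2/(\Lambda e^\Lambda)$.

The matrices $U+B$ and $P'=U+B'$ commute. By (1) with $q=1$, replacing $B$ by $B'$ changes $\Phi$ by at most $\|B-B'\|_1$ in trace norm. Replacing $A$ by $A'$ then changes it by at most
$$g_1(e^{\Delta/2}e^{P'}e^{\Delta/2},e^{P'})\le\tfrac12\|e^{-P'/2}\Delta e^{P'/2}+e^{P'/2}\Delta e^{-P'/2}\|_1\le e^\Lambda\|\Delta\|_1,$$
where $\Delta=A-A'$ commutes with $A'$. For the first inequality, split $\Delta$ into equal small increments, use the triangle inequality and congruence invariance, and let the increments tend to zero.

The linearization is bounded in trace norm, uniformly over $\|U\|\le1$. Therefore $\Omega'(t)=\Omega(U,A',B')$ satisfies
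$$\|\Omega(t)-\Omega'(t)\|_1\le C\varrho^2/\Lambda,\tag{9}$$
with $C$ independent of $\Lambda$.

**Step 3: regularity in $t$.** We claim that
$$\|B'(t)\|_2\le C\varrho,\qquad\|B'(t)-B'(\tilde t)\|_2\le C\varrho|t-\tilde t|.\tag{10}$$
For fixed $U$, the map $B\mapsto B'$ is 1-Lipschitz and fixes zero. It remains to replace $U$ by $\tilde U$ with $B$ fixed.

Write $B'=B-\chi(U+B)$, where $\chi(x)=x-\pi_\Lambda(x)$ is 1-Lipschitz and vanishes on $[-\Lambda,\Lambda]$. Use an eigenbasis of $U+B$ on the left and one of $\tilde U+B$ on the right. Each entry of $\chi(U+B)-\chi(\tilde U+B)$ is then bounded in modulus by the corresponding entry of $U-\tilde U$. By (8), it vanishes outside at most $\|B\|_2^2$ rows and $\|B\|_2^2$ columns. The Frobenius norm is thus at most $2^{1/2}\|B\|_2\|U-\tilde U\|$. This proves (10).

The arguments $(U,A',B')$ lie in a set whose operator norm radius depends only on $\Lambda$. By Duhamel's formula and the resolvent formula for the logarithm, each derivative of $\Phi$ there is a sum of integrals of products. Each direction occurs once in each product, between bounded matrices. Hölder's inequality gives
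$$\|\partial^2\Phi[X_1,X_2]\|_1\le C_\Lambda\|X_1\|_2\|X_2\|_2,\qquad\|\partial^3\Phi[X_1,X_2,X_3]\|_1\le C_\Lambda\|X_1\|_2\|X_2\|_2\|X_3\| .$$
With $X=(0,A',B')$, Taylor's formula reads
$$\Omega'=\int_0^1(1-v)\,\partial^2\Phi(U,vA',vB')[X,X]\,dv .$$
Compare this at $t$ and $\tilde t$. In the third derivative, measure the change of $U$ in operator norm. For the change of $B'$, use (10) and measure one copy of $X$ in operator norm. We obtain
$$\|\Omega'(t)\|_1\le C_\Lambda\varrho^2,\qquad\|\Omega'(t)-\Omega'(\tilde t)\|_1\le C_\Lambda\varrho^2|t-\tilde t| .$$

**Step 4: conclusion.** In (7), replace $\Omega$ by $\Omega'$ using (9), and then replace $\Omega'$ by its value at the centre of each cell. This gives
$$Q(\hat\theta+\eta)-Q(\hat\theta)\ge\varrho^2\{\lambda_0/8-C/\Lambda-C_\Lambda(n_0^{-1}+c')\}.$$
Choose $\Lambda$ large, then $n_0$ large and $c'$ small. The right side is positive. ∎

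### B.5. Proof of Theorem 1

**Step 1: the population equation.** Put $J_0=M\otimes H$. By Lemma 1, $J_0^{-1}$ is bounded in both induced norms. Since $\|Y_i\|\le a+b$, Lemma 2 and (C4) give
$$\|\partial F(\theta)+J_0\|_{\infty\to\infty}\le C(\|\theta\|+\zeta)\tag{11}$$
near zero. For real $\theta$ this operator is self-adjoint, so its $2\to2$ norm, being its spectral radius, obeys the same bound.

For a small constant $r_1$ and small $c$, the map $\theta\mapsto\theta+J_0^{-1}F(\theta)$ is therefore $1/4$-Lipschitz on the complex ball $\|\theta\|\le4r_1$. By (3),
$$\psi\{\theta^\circ,P_{\theta^\circ}(t_i),\varepsilon_i,t_i\}=\mathcal L^*_{\theta^\circ,t_i}\varepsilon_i,\tag{12}$$
which has mean zero. Expanding in $Y$ gives $F(\theta^\circ)=\sum_iw_i\phi_i\otimes Hr_i+O(\zeta b)$. The contraction principle yields a real zero $\theta^*$ with $\|\theta^*-\theta^\circ\|\le Cb$. By (11), $J_0(\theta^*-\theta^\circ)=F(\theta^\circ)+O(\zeta b)$. This proves (i).

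**Step 2: a power series.** Let $\mathcal B$ be the Banach space of bounded holomorphic maps from $\{\|\theta-\theta^*\|<2r_1\}$ to the complexification of $\Theta$, with the supremum norm.

For $\nu$ in a ball of $\mathcal B$ of small constant radius, Cauchy's estimates show that $\theta\mapsto\theta+J_0^{-1}(F+\nu)(\theta)$ is a $1/2$-contraction of $\{\|\theta-\theta^*\|\le r_1\}$. Its fixed point $T(\nu)$ is a uniform limit of iterates holomorphic in $\nu$. By Cauchy's estimates and polarization,
$$T(\nu)=\theta^*+\sum_{j\ge1}T_j(\nu,\dots,\nu),$$
with symmetric $j$-linear maps $T_j$ of norm at most $C^j$.

Put $\Psi_j=T_j(\mu,\dots,\mu)$. These are real, because $T(z\mu)$ is real for small real $z$. Matching powers of $z$ shows that $\Psi_1$ and $\Psi_2$ agree with Section 4.1.

By Lemma 2, $\mu$ is a sum of independent centred elements of $\mathcal B$ whose second moments total at most $C/N$. Apply Lemma 3 with $\ell=p$ to each block of each $\Psi_j$, and with $j=1$ to each cell of Lemma 4. Together with Chebyshev's inequality, this shows that, with probability at least $1-Cu^{-2}$,
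$$\|\Psi_j\|\le(C_1u\delta)^j\ \ (j\le p),\qquad\sum_iw_i\|\varepsilon_i\|\le\sigma+1,\qquad\sum_{\rm cells}\Big\|\sum_{t_i\in{\rm cell}}w_i\varepsilon_i\Big\|\le Cu\delta .\tag{13}$$
We work on this event, where $\|\mu\|_{\mathcal B}\le C$.

**Step 3: an approximate root.** The series for $T(\mu)$ need not converge, so we truncate it. Let
$$\theta(z)=\theta^*+\sum_{j\le p}z^j\Psi_j,\qquad R=c_1/(u\delta).$$
Choose $c_1$ so that $\|\theta(z)-\theta^*\|\le r_1$ for $|z|\le R$, and then $c$ so that $R\ge e$.

The function $z\mapsto F\{\theta(z)\}+z\mu\{\theta(z)\}$ is holomorphic and bounded by $CR$ on this disc. It vanishes to order $p+1$ at zero, since $\theta(z)-T(z\mu)=O(z^{p+1})$. Schwarz's lemma at $z=1$ gives $\|\nabla Q\{\theta(1)\}\|\le CR^{-p}$. As $m\le e^{p-3}$,
$$\|\nabla Q\{\theta(1)\}\|_2\le Cm^{1/2}R^{-p}\le Ce^{-(p-3)/2}(u\delta)^3\le Cu^3N^{-3/2}.\tag{14}$$

**Step 4: the minimizer.** Whenever $\sum_iw_i\|\varepsilon_i\|\le\sigma+1$, Lemmas 1(i) and 2 give
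$$\nabla^2Q(\theta)\succeq\{\lambda_0-C(\|\theta\|+\zeta)\}I\succeq(\lambda_0/2)I\qquad(\theta\in\Theta,\ \|\theta\|\le r_2),\tag{15}$$
for a constant $r_2>0$. For small $c$, we have $\|\theta(1)\|\le r_2/2$.

By (14) and (15), $Q$ exceeds $Q\{\theta(1)\}$ on a Frobenius sphere about $\theta(1)$ of radius $Cu^3N^{-3/2}$, and this sphere lies in the ball of (15). Hence $Q$ has a stationary point $\hat\theta$ with
$$\|\hat\theta-\theta(1)\|\le Cu^3N^{-3/2}.\tag{16}$$
The two bounds in (ii) follow from (13) and (16). By (5), $\|\hat\varepsilon_i-\varepsilon_i\|\le C(1+\|\varepsilon_i\|)(u\delta+\zeta)$. Thus (13) implies the hypotheses of Lemma 4 when $c$ is small, and (ii) is proved.

**Step 5: linear functionals.** Apply Lemma 3 to $\langle\alpha,\Psi_j\rangle$, with $d=1$ and $\ell=\min(j^2,p)$, for each $j\le p$. The exceptional probabilities sum to at most $4u^{-2}$. Outside these events, for $l\in\{2,3\}$ and $l\le j\le p$,
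$$|\langle\alpha,\Psi_j\rangle|\le\|\alpha\|_1(CujN^{-1/2})^l(Cu\delta)^{j-l}.$$
Take $c$ so that $Cu\delta\le1/2$, sum over $j$, and use (16). This proves (iii). ∎

### B.6. Proof of Theorem 2

(i) By (12) and Lemma 2, $\psi_i(\theta^*)=\mathcal L^*_{\theta^\circ,t_i}\varepsilon_i+e_i$, where $\|e_i\|\le Cb(1+\|\varepsilon_i\|)$. The centred $e_i$ contribute to $\langle\alpha,\Psi_1\rangle$ a term with variance at most $C\|\alpha\|_1^2b^2/N$.

The remaining term is $\sum_iw_i\mathrm{tr}(\varepsilon_i\mathcal L_{\theta^\circ,t_i}J^{-1}\alpha)$, whereas
$$\langle\alpha,\Xi\rangle=\sum_iw_i\mathrm{tr}(\varepsilon_iA_i),\qquad A_i=\mathcal L_{0,t_i}J_0^{-1}\alpha .$$
By (11), the coefficient matrices differ by at most $C\zeta\|\alpha\|_2$ in Frobenius norm. By (C5), the difference of the sums has variance at most $C\zeta^2\kappa\|\alpha\|_2^2/N$. Now apply Theorem 1(iii).

(ii) We have $\|A_i\|_2\le C\|\alpha\|_2$. By (C6), the numbers $w_i^2\kappa\|A_i\|_2^2/s_n^2$ have bounded sum and maximum $O(1/N)$. So (C7) implies Lindeberg's condition, and $\langle\alpha,\Xi\rangle/s_n\to^LN(0,1)$. By (4) and (C6), the remainder in (i) is $o_p(s_n)$.

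(iii) We bound the fluctuation of the remainder separately from its mean, an approach used for spectral projectors by Koltchinskii and Lounici (2016).

Condition (C8) gives $E\{\mathrm{tr}(B\varepsilon_i)\}^4\le5\kappa^2\|B\|_2^4$, and hence (C7). It also gives $\mathrm{Var}(\|\varepsilon_i\|^2)\le4\kappa\sigma^2$. Therefore the residual vector lies in the interior of the convex set
$$\mathcal C=\Big\{(\varepsilon_i):\sum_iw_i\|\varepsilon_i\|^2\le(\sigma+1)^2\Big\}$$
with probability tending to one.

Project the residual vector onto $\mathcal C$ in Euclidean norm, and let $\tilde\theta$ minimize the resulting criterion over $\|\theta\|\le r_2$. On $\mathcal C$, (15) holds. Also, Lemma 2 and the Cauchy–Schwarz inequality show that $\nabla Q(\theta)$ is $CN^{-1/2}$-Lipschitz in the residual vector on $\mathcal C$. The variational inequality for a strongly convex minimum then makes $\tilde\theta$ globally $CN^{-1/2}$-Lipschitz. Thus $f=\langle\alpha,\tilde\theta-\Xi\rangle$ satisfies
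$$N\|\nabla f\|_2^2\le C\|\alpha\|_2^2\quad\text{almost everywhere}.\tag{17}$$

With probability tending to one, the residual vector is interior to $\mathcal C$ and $\tilde\theta=\hat\theta$ is interior to its ball. Implicit differentiation then gives, with $\hat J=\nabla^2Q(\hat\theta)$,
$$\nabla_{\varepsilon_i}f=w_i\big\{(\partial_\varepsilon\psi_i(\hat\theta))^*\hat J^{-1}\alpha-(\phi_i\otimes I)^*J_0^{-1}\alpha\big\}.$$
For the deterministic vector $\eta=J_0^{-1}\alpha$, Lemma 2 and (C4) yield
$$\|(\hat J-J_0)\eta\|_2\le C(\|\hat\theta\|+\zeta)\|\eta\|_2+\Big\|\sum_iw_i\big[\phi_i\phi_i^T\otimes\{\mathcal H(\varepsilon_i)-H_i\}\big]\eta\Big\|_2 .$$
The last term has second moment at most $C\|\alpha\|_2^2/N$. By (15) and the resolvent identity, $\|\hat J^{-1}\alpha-J_0^{-1}\alpha\|_2=o_p(\|\alpha\|_2)$. Moreover,
$$\|\partial_\varepsilon\psi_i(\hat\theta)-\phi_i\otimes I\|_{2\to2}\le C(1+\|\varepsilon_i\|)(\|\hat\theta\|+\zeta).$$
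Since $\|\hat\theta\|=o_p(1)$, it follows that $N\|\nabla f\|_2^2=o_p(\|\alpha\|_2^2)$. By (17), the same holds in expectation.

The Poincaré inequality passes to product measures with the same constant, so $\mathrm{Var}f=o(\kappa\|\alpha\|_2^2/N)$. With $\bar\theta=E\tilde\theta$, we obtain
$$\langle\alpha,\hat\theta-\bar\theta-\Xi\rangle=o_p\{\|\alpha\|_2(\kappa/N)^{1/2}\}\tag{18}$$
for every sequence $\alpha$. Under (C6), normality follows as in (ii).

Finally, subtract (18) from (i). Take $\alpha$ to have a single nonzero block, a rank one projection attaining the norm of the corresponding block of $\bar\theta-\theta^*$. This gives the bound on $\|\bar\theta-\theta^*\|$. ∎

### B.7. Proof of Theorem 3

(i) Over $\mathcal P$ we have $a\le Ch$, $b\le Lh^\beta$ and $\omega\le2Lh^{\min(\beta,1)}$. With probability tending to one, (C1) holds and $N\asymp nh$. For $h=h_n$ this gives $\delta\asymp h_n^\beta$, and Theorem 1 yields the upper bound.

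For the lower bound, let $h=\min(1,h_n)$. Take a smooth $f$ with $0\le f\le c_2h^\beta$, equal to $c_2h^\beta$ for $|x-x_0|\le h/2$ and to zero for $|x-x_0|\ge h$. Let $\log S$ be diagonal, with conditionally independent entries in $\{-\sigma/2,\sigma/2\}$. Under $P_0$ all entries have mean zero. Under $P_{l,\pm}$ the $l$th entry instead has conditional mean $\pm f(x)$.

All matrices commute, so $\log D(x)$ is the conditional mean of $\log S$ and $\|\varepsilon\|\le\sigma$. Also $|f(x)-f(x_0)|\le2^\beta c_2|x-x_0|^\beta$. The residuals at $x$ and $x_0$ can be coupled so that $E\|\varepsilon-\varepsilon'\|\le2|f(x)-f(x_0)|$. By Lemma 1(iii), all these laws belong to $\mathcal P$ when $c_2$ is small.

The $2m+1$ values of $D(x_0)$ are $c_2h^\beta$-separated in $g_\infty$. Bounding Kullback–Leibler divergence by chi-squared divergence gives, for small $c_2$,
$$\mathrm{KL}(P_{l,\pm}^{\otimes n},P_0^{\otimes n})\le8c_2^2nh^{2\beta+1}/\sigma^2\le\tfrac1{10}\log(2m).$$
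Under these separation and divergence bounds, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the separation, under one of the laws, with probability bounded below by an absolute constant.

(ii) Identify $v\in\mathbb R^2$ with the matrix $\begin{pmatrix}v_1&v_2\\v_2&-v_1\end{pmatrix}$. For $\varepsilon\in\mathbb R^2$ of length $r$, we have $g(e^v,e^\varepsilon)^2=2d^2$, where
$$\cosh d=\cosh r\cosh|v|-\sinh r\sinh|v|\,v_\parallel/|v| .$$
Here $v_\parallel$ and $v_\perp$ are the components of $v$ along and across $\varepsilon$. Solving for $d$ to third order gives
$$\tfrac12d^2=\tfrac12r^2-rv_\parallel+\tfrac12(v_\parallel^2+r\coth r\,v_\perp^2)+\tau(r)v_\parallel v_\perp^2+O(|v|^4),$$
where
$$\tau(r)=\tfrac12(r\coth^2r-\coth r)-\tfrac r6=\tfrac2{45}r^3+O(r^5).$$
Fix $r>0$ so small that $\bar\tau=\{\tau(2r)-2\tau(r)\}/6>0$.

Let $D\equiv I$. Let each residual be block diagonal, with $m'=m/2$ independent blocks. Each block takes the values $(2r,0)$, $(-r,0)$, $(0,r)$ and $(0,-r)$ with probabilities $1/6$, $1/3$, $1/4$ and $1/4$. Take $\alpha=\mathrm{diag}(1,0,1,0,\dots)/m'$, so that $\|\alpha\|_1=1$ and $\|\alpha\|_2^2=1/m'$.

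Then $\theta^*=0$ and $\zeta=0$. The score preserves block diagonal matrices with traceless blocks and acts blockwise on them. So $\Psi_1$ and $\Psi_2$ have independent identically distributed blocks. On one block, $H=\mathrm{diag}(h_1,h_2)$ with $h_1,h_2\ge1$, and the cubic term of $Ed^2/2$ is $\bar\tau v_1v_2^2$. With bars on $\varepsilon$ and $\mathcal H$ denoting sample averages,
$$\Psi_1=H^{-1}\bar\varepsilon,\qquad\Psi_2=-H^{-1}\big\{(\bar{\mathcal H}-H)\Psi_1+\bar\tau\nabla(v_1v_2^2)|_{v=\Psi_1}\big\}.$$

The residuals lie on the coordinate axes, so $H^{-1}\varepsilon$ is parallel to $\varepsilon$. Hence $\mathcal H(\varepsilon)H^{-1}\varepsilon=H^{-1}\varepsilon$, and the first term in braces has mean zero. The first coordinate of $\Psi_2$ therefore has mean $-\bar\tau r^2/(2h_1h_2^2N)$ and variance $O(N^{-2})$. Averaging over blocks and applying Theorem 1(iii),
$$\langle\alpha,\hat\theta\rangle=\langle\alpha,\Psi_1\rangle-\frac{\bar\tau r^2}{2h_1h_2^2N}+O_p(m^{-1/2}N^{-1}+N^{-3/2}),\qquad s_n^2=\frac{r^2}{h_1^2m'N}.$$

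Conditions (C5) and (C6) hold with $\kappa=8r^2$. Condition (C7) holds because the blocks are independent and bounded. Condition (4) reduces to $m=o(N)$. Finally, $\langle\alpha,\Psi_1\rangle$ is an average of $m'N$ independent identically distributed bounded variables with mean zero. Dividing the last expansion by $s_n$ proves the claim. ∎
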